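# When Do Historical Embeddings Suffice for Training? A Sharp Stability Threshold for GNNAutoScale

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine when *GNNAutoScale* (GAS) is a stable training method for contractive recurrent GNNs. GAS restores the messages that cross a mini-batch boundary in the forward pass but not in the backward pass, so its gradient is biased at every step size. For the squared loss on all nodes, we show that stability survives this bias exactly up to a universal contraction factor, the algebraic number $\gamma_*=0.92067\ldots$. Below it, on every undirected graph and for every partition, GAS converges near every regular zero-loss solution, and linear models get within a constant factor of the optimal loss from any start. Above it, a one-parameter least-squares problem diverges for all small step sizes, even when the batches form the unique minimum bisection. For personalized PageRank propagation, the customary teleport probability $0.1$ is therefore safe, while $0.07$ is not. Finally, a closed-form reweighting of the loss restores stability for every contraction factor below one.

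## 1. Introduction

*Graph Neural Networks* (GNNs) compute node representations by repeatedly exchanging messages along edges. On a large graph, even a small mini-batch depends on a neighborhood too large for GPU memory. *GNNAutoScale* (GAS; Fey et al., 2021) avoids this by partitioning the nodes into batches and reading every out-of-batch embedding from a stored *history*. Its analysis concerns the forward pass: it bounds the error caused by stale histories and shows that expressiveness can be retained.

During backpropagation, however, a stored embedding is a constant, and all derivatives passing through it are lost. Later work reduces staleness (Yu et al., 2022; Xue et al., 2024), which leaves this loss in place, or repairs it with a second set of histories for the backward pass (Shi et al., 2023; Wang et al., 2023). Yet unrepaired GAS matches full-batch training in the experiments of Fey et al. This raises a question: *for which models does a solution that attracts full-batch training also attract GAS, whatever the graph and the partition?*

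Here, we answer this question for recurrent GNNs in terms of the factor $\gamma$ by which their shared layer contracts. The answer is a threshold. Let $\rho=0.19774\ldots$ be the positive root of $\rho^4+3\rho^3+5\rho^2+9\rho=2$, and set

$$\gamma_*=1-\tfrac12\rho(1-\rho)=0.92067\ldots \tag{1}$$

We show that, with the squared loss on all nodes, GAS is stable for $\gamma<\gamma_*$ however many edges are cut. For $\gamma>\gamma_*$, it can diverge although an arbitrarily small fraction of the edges is cut. The positive result does not come from a small bias: at $\gamma=0.9$, the discarded part of the Jacobian can be $1.5$ times as large as the true Jacobian. To our knowledge, this is the first guarantee that unrepaired GAS converges to exact solutions under arbitrary partitions.

The same threshold governs APPNP of large finite depth. We also show how to remove the threshold by weighting each node's loss according to its fraction of cut edges.

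## 2. Truncated Gradients via Historical Embeddings

**Background.** Consider a finite undirected graph with weights $w_{vu}=w_{uv}\ge0$, loops allowed, and degrees $d_v=\sum_u w_{vu}>0$. Let $A_{vu}=w_{vu}/\sqrt{d_vd_u}$. For $0<\gamma<1$, a *$\gamma$-contractive GNN* is a $C^2$ layer $f(h,\theta)$ acting on node embeddings $h=(h_v)$, with $\theta$ in an open set, such that

$$\|\partial f_v/\partial h_u\|\le\gamma A_{vu}\qquad\text{for all }v,u. \tag{2}$$

Unmarked norms are Euclidean or spectral. The layer contracts by $\gamma$ in the norm $|h|_\infty=\max_v\|h_v\|/\sqrt{d_v}$, and the output $z(\theta)$ is its fixed point.

One example is the implicit GNN layer $\phi(AHW+g_\theta)$, with a smooth entrywise $1$-Lipschitz activation $\phi$, trainable $\|W\|<\gamma$, and an encoding $g_\theta$ of the node features (cf. Gu et al., 2020). Another is *PPNP* with teleport probability $1-\gamma$, whose layer is $\gamma AH+(1-\gamma)g_\theta$. *APPNP* applies this layer only $L$ times, starting from $g_\theta$ (Gasteiger et al., 2019). We call PPNP and APPNP *linear* if $g_\theta$ is linear in $\theta$.

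For loss weights $\omega_v\ge0$, let $\Omega=\operatorname{diag}(\omega)$, $\langle a,b\rangle_\omega=\sum_v\omega_v\langle a_v,b_v\rangle$, and

$$\mathcal L(\theta)=\tfrac12\|z(\theta)-y\|_\omega^2 .$$

The *plain loss* has $\omega\equiv1$. An unlabeled node has $\omega_v=0$.

**Historical Embeddings.** Fix a partition of the nodes into batches. A GAS step on a batch $\mathcal B$ freezes the embeddings outside $\mathcal B$ at their stored values and iterates the layer on $\mathcal B$ to its fixed point $\tilde z_{\mathcal B}$. It stores the result and updates

$$\theta\leftarrow\theta-\eta\,\nabla_\theta\,\tfrac12\sum_{v\in\mathcal B}\omega_v\|\tilde z_v-y_v\|^2,$$

treating the histories as constants. For APPNP we use Algorithm 1 of Fey et al.: layers $1,\dots,L-1$ each have a history, and $g_\theta$ is evaluated and differentiated on the batch and its neighbors. An *epoch* visits every batch once, in an arbitrary order that may change between epochs.

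**The Truncated Jacobian.** Let $\Phi=\partial z/\partial\theta$. Let $\Psi$ consist of the rows $\partial\tilde z_{\mathcal B}/\partial\theta$ that GAS uses when all histories are exact. Split $A=N+C$ into its intra-batch and cut entries, and split $J=\partial f/\partial h=J_{\rm in}+J_{\rm cut}$ in the same way. For a contractive GNN, $\Phi=(I-J)^{-1}\partial_\theta f$ and $\Psi=(I-J_{\rm in})^{-1}\partial_\theta f$. Hence

$$\Psi=(I-S)\Phi,\qquad S=(I-J_{\rm in})^{-1}J_{\rm cut}. \tag{3}$$

This has two consequences.

**(1) The bias is not caused by staleness.** With exact histories, the batch gradients sum to $\Psi^\top\Omega(z-y)$, whereas $\nabla\mathcal L=\Phi^\top\Omega(z-y)$.

**(2) One matrix controls all contractive GNNs.** By (2) and the Neumann series, the blocks of $S$ satisfy

$$\|S_{vu}\|\le T_{vu},\qquad T=\gamma(I-\gamma N)^{-1}C=\sum_{j\ge0}\gamma^{j+1}N^jC. \tag{4}$$

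For PPNP, $S$ acts as $T$ on each channel.

## 3. Alignment and Stability

We say that GAS is *$(\kappa,\tau)$-aligned* at $\theta$, where $\kappa>0$, if for all parameter directions $a$,

$$\langle\Phi a,\Psi a\rangle_\omega\ge\kappa\|\Phi a\|_\omega^2,\qquad \|\Phi a-\Psi a\|_\omega\le\tau\|\Phi a\|_\omega .$$

A *regular solution* is a point $\theta^*$ with $\mathcal L(\theta^*)=0$ near which $\Omega^{1/2}\Phi$ has constant positive rank. Full row rank or full column rank at $\theta^*$ suffices. We write $\sigma$ for the smallest nonzero singular value of $\Omega^{1/2}\Phi$ at the point considered, and $\theta_t$ for the parameter after $t$ epochs.

We first show that alignment controls the actual algorithm, stale histories included. All proofs are in the appendix.

**Lemma 1.** *Consider a contractive GNN or APPNP, and fix any initial histories. The following hold for all sufficiently small $\eta>0$ and all batch orders.*

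*(a) Suppose GAS is $(\kappa,\tau)$-aligned at a regular solution. For $\theta_0$ in a neighborhood of it that does not depend on $\eta$, the sequence $\theta_t$ converges and $\mathcal L(\theta_t)=O((1-\eta\kappa\sigma^2/2)^{2t})$.*

*(b) Suppose the model is linear, GAS is $(\kappa,\tau)$-aligned, and $\Omega^{1/2}\Phi$ is injective. Then there is a point $\theta^\circ$ with $\mathcal L(\theta^\circ)\le(1+\tau^2/\kappa^2)\min\mathcal L$ such that, from every $\theta_0$,*

$$\|\theta_t-\theta^\circ\|=O\big((1-\eta\kappa\sigma^2/2)^t+\eta\sqrt{\min\mathcal L}\big).$$

*If $\tau<1$, the loss factor may be replaced by $1/(1-\tau^2)$.*

*(c) Suppose the model is linear with one parameter, $\mathcal L(\theta^*)=0$, and $\langle\Phi,\Psi\rangle_\omega<0$. For any fixed $\theta_0\ne\theta^*$, the loss tends to infinity exponentially fast.*

By (3) and (4), alignment for the plain loss follows if the quadratic form of $T$ stays below one. Our main inequality says exactly when this holds on all graphs.

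**Theorem 2.** *For every graph, every partition and every $\gamma\le\gamma_*$,*

$$\langle x,Tx\rangle\le\frac{\gamma}{\gamma_*}\|x\|^2\qquad\text{for all }x.$$

*For every $\gamma\in(\gamma_*,1)$, some two-node graph has $\langle x,Tx\rangle>\|x\|^2$ for some $x$. Moreover, for all $\gamma<1$,*

$$\|T\|\le\tau_\gamma:=\sqrt{\frac{\gamma}{4(1-\gamma)}},$$

*and this bound is attained when $\gamma\ge1/2$.*

Notably, an argument that needs $\|T\|<1$ stops at $\gamma=4/5$. The spectral bound $\|A\|\le1$ does not reach $0.9$ either. The signed $2\times2$ matrix with diagonal $\pm\sqrt{2/3}$ and off-diagonal entries $1/\sqrt3$ has norm one, but with singleton batches the quadratic form of its $T$ exceeds one once $\gamma>\sqrt3/2$. Our proof therefore works edge by edge. It redistributes the squared norm along intra-batch edges until every node can pay for its cut edges.

Put $\kappa_\gamma=1-\gamma/\gamma_*$. The inequality carries over to finite depth, uniformly in the graph.

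**Proposition 3.** *Let $\gamma<\gamma_*$ and $\delta_L=\gamma^L(1+\gamma)/(1-\gamma)$. If $\delta_L(3+\tau_\gamma+2\delta_L)<\kappa_\gamma$, then GAS on $L$-layer APPNP with the plain loss is aligned at every $\theta$, with constants depending only on $\gamma$ and $L$. For $\gamma=0.9$, this holds for all $L\ge80$.*

We can now state both sides of the threshold.

**Theorem 4.** *Let $\gamma<\gamma_*$ and use the plain loss. On every graph and for every partition, GAS on every $\gamma$-contractive GNN is $(\kappa_\gamma,\tau_\gamma)$-aligned at every $\theta$. Hence Lemma 1(a) applies at every regular solution, and Lemma 1(b) applies to every linear PPNP with injective $\Phi$. Both conclusions also hold for APPNP under the condition of Proposition 3.*

Only the admissible step size, the neighborhood and the $O$-constants depend on the instance. In particular, at a common small step size, the local rate of GAS is within the graph-independent factor $\kappa_\gamma/2$ of the full-batch rate $\eta\sigma^2$.

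**Theorem 5.** *Let $\gamma\in(\gamma_*,1)$ and $\varepsilon>0$. There are a connected unweighted graph with the usual self-loops, two batches, and a one-parameter linear PPNP with the following properties.*

1. *The batches form the unique minimum bisection, which cuts at most an $\varepsilon$-fraction of the edges.*
2. *The plain loss is $\frac12(\theta-1)^2$.*
3. *For any fixed $\theta_0\ne1$ and initial histories, GAS diverges exponentially for all sufficiently small step sizes and all batch orders.*

*On such graphs, and with labels that can be fitted exactly, GAS also diverges for APPNP of every sufficiently large depth. The same holds, for each $L\ge2$, for the linear GCN $z=A^LX\theta$ with the weight $\theta$ in its first layer.*

Fey et al. recommend minimizing the connectivity between batches and controlling Lipschitz constants. Theorem 5 shows that an optimal bisection and a strictly contractive layer together do not ensure stability. It also shows that Theorem 4 cannot extend to all feed-forward GNNs. We now turn to the loss weights, which give a remedy and also describe missing labels.

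**Weighting the Loss by Inter-Connectivity.** Let $q_v$ be the fraction of the degree $d_v$ carried by cut edges.

**Theorem 6.** *Let $0<\gamma<1$, and suppose that*

$$q_v\le\omega_v\le1-\gamma+\gamma q_v\qquad\text{for all }v.$$

*Then GAS on every $\gamma$-contractive GNN is $(1-\gamma,\gamma)$-aligned at every $\theta$. In contrast, if some cut edge $\{v,u\}$ has $\omega_v>0=\omega_u$, then GAS diverges for some one-parameter linear PPNP.*

The choice $\omega_v=1-\gamma+\gamma q_v$ is positive, so it preserves the zero-loss solutions. It costs one scalar per node and needs no backward histories. For linear PPNP at $\gamma=0.9$, it gives a factor below $5.3$ in the weighted loss, whereas Theorem 4 gives about $4{,}500$ in the plain loss.

**Sampling Labels at Random.** Theorem 6 allows nodes without cut edges to be unlabeled, and shows that adversarially missing labels can destabilize GAS at any $\gamma$. Randomly missing labels are harmless when no single node has much influence.

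**Proposition 7.** *Suppose GAS is $(\kappa,\tau)$-aligned at $\theta$ for the plain loss, and $\Phi$ is injective. Let $\nu=\max_v\|\Phi_v(\Phi^\top\Phi)^{-1/2}\|^2$, where $\Phi_v$ is the row block of $v$. Draw the $\omega_v\in\{0,1\}$ independently with mean $\pi>0$. Then GAS is aligned at $\theta$, for some constants, with probability at least*

$$1-\frac{\nu(1+\tau)^2\dim\theta}{\pi\kappa^2}.$$

## 4. Related Work

Historical embeddings go back to VR-GCN (Chen et al., 2018). The gradient bound of Fey et al. (2021) vanishes with the staleness, so it does not account for the term $S\Phi$ in (3). The closest work is LMC (Shi et al., 2023), extended to recurrent GNNs by Wang et al. (2023). It identifies the lost backward messages and proves convergence to stationary points after compensating for them. That guarantee covers more general losses, but concerns a different algorithm.

Truncated gradients of equilibrium models are studied by Geng et al. (2021) and Fung et al. (2022). Applied to GAS, the descent condition of Geng et al. requires $\|S\|$ to be below the inverse squared condition number of $\partial_\theta f$. Theorem 4 needs no conditioning assumption and allows $\|S\|>1$.

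Several of our tools come from temporal-difference (TD) learning. The reduction to a positive definite "key matrix" and the loss bounds in Lemma 1 follow the standard analysis (Tsitsiklis & Van Roy, 1997). Theorem 6 applies the idea of emphatic weighting (Sutton et al., 2016; Hallak et al., 2016); what is new there is that the weights have a local closed form. Yu's two-state example, reported by Ghiassian et al. (2017), shows that on-policy TD with a varying trace parameter can diverge. Overmars et al. (2025) give discount conditions for off-policy TD(0) on reversible chains. We know of no earlier version of Theorem 2 in that literature.

## 5. Conclusion and Future Work

We showed that $\gamma_*$ is the exact threshold for stability of GAS across all graphs, partitions and contractive GNNs, and that a local reweighting removes it. Our results concern constant-step gradient updates and a squared loss applied directly to the propagated embeddings. For non-linear models they are local, and we report no experiments. Cross-entropy, adaptive optimizers and the optimal loss factor below the threshold remain open. So does the stability of APPNP with teleport probability $0.1$ at the common depth $L=10$, which Proposition 3 does not reach.

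# Appendix

## A. Proofs

### Proof of Lemma 1

**One epoch.** Suppose an epoch starts at $\theta$. Let $e=z(\theta)-y$ and $r=\|e\|_\omega$. Let the staleness $\epsilon$ be the $|\cdot|_\infty$-distance between the histories and the exact embeddings at $\theta$, maximized over layers for APPNP. Primes denote values after the epoch. We claim that

$$\theta'=\theta-\eta\Psi^\top\Omega e+O(\eta\epsilon+\eta^2r),\qquad \epsilon'\le\gamma\epsilon+O(\eta\epsilon+\eta r). \tag{5}$$

The constants are uniform for $\theta$ in a small ball and bounded $\epsilon$. For linear models they are uniform without restriction.

Measure all embedding errors against the exact embeddings at $\theta$. Let $\delta$ be the largest distance of the parameter from $\theta$ so far in the epoch. Suppose a step reads histories with error at most $b$. By (2), one application of the layer turns an in-batch error $E$ into at most $\gamma\max(E,b)+O(\delta)$. So the fixed point, or each APPNP layer, has error at most $\gamma b+O(\delta)$.

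The number of batches is fixed. Hence all errors stay below $\epsilon+O(\delta)$, and every refreshed entry has error at most $\gamma\epsilon+O(\delta)$. The batch residual differs from $e_{\mathcal B}$ by $O(\epsilon+\delta)$. The batch output is $C^2$ in the parameter and the histories, so its Jacobian differs from $\Psi_{\mathcal B}$ by $O(\epsilon+\delta)$, and by zero for linear models. Each step therefore moves the parameter by

$$-\eta\Psi_{\mathcal B}^\top\Omega_{\mathcal B}e_{\mathcal B}+O(\eta(\epsilon+\delta)).$$

Induction over the steps gives $\delta=O(\eta(r+\epsilon))$, and summing gives the first part of (5). The second part follows because every entry is refreshed and the exact embeddings move by $O(\delta)$.

**(a)** Write $\hat\Phi=\Omega^{1/2}\Phi(\theta^*)$, $\hat\Psi=\Omega^{1/2}\Psi(\theta^*)$, $K=\hat\Psi^\top\hat\Phi$ and $\mu=\kappa\sigma^2$. Let $R$ be the row space of $\hat\Phi$. Alignment gives $\ker\hat\Phi\subseteq\ker\hat\Psi$, so $K$ maps into $R$. It also gives $\langle a,Ka\rangle\ge\mu\|a\|^2$ on $R$.

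Put $a=\hat\Phi^+\Omega^{1/2}e\in R$, where $\hat\Phi^+$ is the pseudoinverse. By the constant rank theorem, $\Omega^{1/2}e$ lies on a submanifold tangent at $0$ to the range of $\hat\Phi$. Thus $\Omega^{1/2}e=\hat\Phi a+o(1)\|a\|$, where $o(1)$ vanishes as the ball around $\theta^*$ shrinks. Also $a'-a=(\hat\Phi^+\hat\Phi+o(1))(\theta'-\theta)$, and $\hat\Phi^+\hat\Phi K=K$. By (5),

$$a'=(I-\eta K)a+o(1)\eta\|a\|+O(\eta\epsilon+\eta^2\|a\|).$$

Let $\beta=(1+\gamma)/2$. For a small ball, small $\eta$ and some constant $c$, we obtain

$$\|a'\|\le(1-\tfrac34\eta\mu)\|a\|+c\eta\epsilon,\qquad \epsilon'\le\beta\epsilon+c\eta\|a\|. \tag{6}$$

Set $c'=2c/(1-\beta)$ and $V=\|a\|+c'\eta\epsilon$. For small $\eta$, (6) gives $V'\le(1-\eta\mu/2)V$.

While the iterates stay in the ball, the staleness stays bounded and

$$\sum_t\eta\|a_t\|\le\frac{2V_0}{\mu},\qquad \sum_t\epsilon_t\le\frac{\epsilon_0+2cV_0/\mu}{1-\beta}.$$

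By (5), the parameter travels a total distance $O(\|a_0\|+\eta)$. So if $\theta_0$ is close to $\theta^*$ and $\eta$ is small, it never leaves the ball and it converges. Finally, $\mathcal L(\theta_t)=O(V_t^2)$.

**(b)** Now $K$ is constant and invertible. Let $\theta^\circ$ be the unique point whose residual $e^\circ$ satisfies $\Psi^\top\Omega e^\circ=0$, and put $a=\theta-\theta^\circ$. Then $\Psi^\top\Omega e=Ka$ and $r\le\|e^\circ\|_\omega+O(\|a\|)$. The same computation gives, globally,

$$V'\le(1-\eta\mu/2)V+O(\eta^2\|e^\circ\|_\omega).$$

It remains to bound $e^\circ$. Write $e^\circ=e_{\rm opt}+\Phi b$, where the optimal residual $e_{\rm opt}$ is $\omega$-orthogonal to the range of $\Phi$. Then

$$0=\langle\Psi b,e^\circ\rangle_\omega\ge\kappa\|\Phi b\|_\omega^2-\tau\|\Phi b\|_\omega\|e_{\rm opt}\|_\omega .$$

Pythagoras now gives the factor $1+\tau^2/\kappa^2$. Likewise, $\|\Phi b\|_\omega^2=\langle\Phi b-\Psi b,e^\circ\rangle_\omega$ implies $\|\Phi b\|_\omega\le\tau\|e^\circ\|_\omega$. This gives the factor $1/(1-\tau^2)$ when $\tau<1$.

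**(c)** Put $a=\theta-\theta^*$ and $\mu=-\langle\Phi,\Psi\rangle_\omega>0$. By (5), $|a'|\ge(1+\frac34\eta\mu)|a|-c\eta\epsilon$, and the second inequality of (6) still holds. So $V=|a|-c'\eta\epsilon$ satisfies $V'\ge(1+\eta\mu/2)V$, and $V_0>0$ for small $\eta$. ∎

### Proof of Theorem 2

**Coordinates.** Divide coordinate $v$ by $\sqrt{d_v}$. The inner product becomes $\langle x,x'\rangle=\sum_vd_vx_vx'_v$. The operators $N$ and $C$ are self-adjoint, with entries $w_{vu}/d_v$ on intra-batch and cut edges respectively. Their row sums are $p_v=1-q_v$ and $q_v$. Let $D=I-\gamma N$. Squares of vectors are entrywise.

**Constants.** We first take $\gamma=\gamma_*$. The identity

$$(2-\rho+\rho^2)(1+\rho)^3-16\rho=(\rho-1)(\rho^4+3\rho^3+5\rho^2+9\rho-2)$$

shows that $\gamma(1+\rho)^3=8\rho$. Define

$$g=\gamma^2,\qquad\lambda=\frac{\gamma\rho}{1+\rho},\qquad p_*=\frac{1-\rho}{\gamma},\qquad q_*=1-p_*=\frac{\rho(1+\rho)}{2\gamma}.$$

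Then

$$\tfrac g4(1+\rho)^2=2\lambda,\qquad 2\lambda q_*=\rho^2. \tag{7}$$

Evaluating the quartic gives $0.1977<\rho<0.1978$. Hence $0.9206<\gamma<0.9207$, $0.1519<\lambda<0.1521$ and $1-g>0.1523$. We will use

$$(3/8)^2<\lambda<1-g,\qquad\gamma<15/16,\qquad 0<q_*<1/7. \tag{8}$$

**Redistribution.** We must show $\langle s,Ts\rangle\le\|s\|^2$. Since $T$ is entrywise nonnegative, it suffices by continuity to treat $s>0$. Let $x=D^{-1}s$, so that $x\ge s$. Then

$$\langle s,Ts\rangle=\gamma\langle x,Cs\rangle=\gamma\sum_{\{u,v\}\text{ cut}}w_{uv}(s_ux_v+s_vx_u). \tag{9}$$

Define

$$E_v=s_v^2+\lambda\big((Nx^2)_v-p_vx_v^2\big).$$

Self-adjointness of $N$ gives $\sum_vd_vE_v=\|s\|^2$. Let $a_v=(Nx)_v/p_v$, with $a_v=0$ if $p_v=0$. Dropping the index $v$, Jensen's inequality gives

$$E\ge s^2+\lambda p(a^2-x^2),\qquad s=x-\gamma pa. \tag{10}$$

We derive two lower bounds from (10).

**First bound: $E\ge\frac g4q(x+s)^2$.** For $p\in[0,1]$, with $q=1-p$ and $s=x-\gamma pa$, consider the quadratic form

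$$F_p(x,a)=s^2+\lambda p(a^2-x^2)-\tfrac g4q(x+s)^2 .$$

Its matrix is

$$M(p)=\begin{pmatrix}1-\lambda p-gq&-\gamma p(1-gq/2)\\-\gamma p(1-gq/2)&p(gp+\lambda-g^2pq/4)\end{pmatrix}.$$

The entry $M_{11}$ is positive. Moreover, $\det M(p)=p\Delta(p)$ for a polynomial $\Delta$ of degree at most three. By (8),

$$\Delta(0)=\lambda(1-g)>0,\qquad\Delta(1)=\lambda(1-g-\lambda)>0.$$

We show that $p_*$ is a double root. At $p=p_*$ and $x=a=1$ we have $s=\rho$. By (7), $F=0$ there, and $2s-\frac g2q(x+s)=2\rho/(1+\rho)=2\lambda/\gamma$. Consequently,

$$\partial_aF=-2\lambda p_*+2\lambda p_*=0,\qquad\partial_pF=-2\lambda+\tfrac g4(1+\rho)^2=0.$$

From $F=\partial_aF=0$ we get $M(p_*)(1,1)^\top=0$. So $\det M(p_*)=0$, and all entries of the adjugate of $M(p_*)$ equal $M_{11}$. By Jacobi's formula, $(\det M)'(p_*)=M_{11}\,\partial_pF=0$.

Thus $\Delta(p)=(p-p_*)^2\ell(p)$ with $\ell$ affine. Since $\ell$ is positive at $0$ and $1$, we have $\Delta\ge0$ on $[0,1]$. Hence $M(p)\succeq0$, which proves the first bound.

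**Second bound: $E\ge q\big(\frac{3x+5s}8\big)^2$.** Put $t=\sqrt\lambda$ and $b=\gamma a$, so that $s=x-pb$. By (8), $a^2\ge b^2/(1-t^2)$. Expanding both sides verifies the identity

$$s^2+\frac{t^2pb^2}{1-t^2}-t^2px^2-q\big(tx+(1-t)s\big)^2
=p(1-t^2)\Big(x-\frac{t+(1-t)p}{1-t^2}\,b\Big)^2+\frac{t^2(1-t)}{1+t}\,p^2qb^2 .$$

So $E\ge q(tx+(1-t)s)^2$. The second bound follows from $t\ge3/8$ and $x\ge s>0$.

**Paying for a cut edge.** Let

$$m_v=\max\Big\{\frac{\gamma(x_v+s_v)}2,\ \frac{3x_v+5s_v}8\Big\},$$

so that $E_v\ge q_vm_v^2$. We claim that for all $u,v$,

$$2m_um_v\ge\gamma(s_ux_v+s_vx_u). \tag{11}$$

Put $r=s_u/x_u$ and $r'=s_v/x_v$, and assume $r\le r'$. Both lie in $(0,1]$. If $r\le3/5$, use the first term of the maximum at $u$ and the second at $v$:

$$\frac{2m_um_v}{x_ux_v}\ge\frac\gamma8(1+r)(3+5r')=\gamma(r+r')+\frac\gamma8(3-5r)(1-r').$$

If $r\ge3/5$, use the second term at both nodes:

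$$\frac{2m_um_v}{x_ux_v}\ge\frac{(3+5r)(3+5r')}{32}=\frac{15}{16}(r+r')+\frac{(5r-3)(5r'-3)}{32}.$$

In each case the right side is at least $\gamma(r+r')$, which proves (11). Combining (9) and (11),

$$\|s\|^2=\sum_vd_vE_v\ge\sum_vd_vq_vm_v^2=\sum_{\{u,v\}\text{ cut}}w_{uv}(m_u^2+m_v^2)\ge\langle s,Ts\rangle .$$

For $\gamma<\gamma_*$, the series in (4) is entrywise at most $\gamma/\gamma_*$ times its value at $\gamma_*$. This proves the first assertion.

**The norm.** Let $\gamma<1$ and $Q=\operatorname{diag}(q)$. The inequality $2x_ux_v\le x_u^2+x_v^2$ gives $N\preceq I-Q$, and hence $\gamma Q\preceq D-(1-\gamma)I$. Jensen's inequality $(Cx)^2\le Cx^2$ gives $C^2\preceq Q$. Therefore

$$TT^*=\gamma^2D^{-1}C^2D^{-1}\preceq\gamma\big(D^{-1}-(1-\gamma)D^{-2}\big)\preceq\frac{\gamma}{4(1-\gamma)}I .$$

**Sharpness.** Take two nodes in different batches, joined by an edge of weight $q$, with a loop of weight $p=1-q$ at the first. In the original coordinates,

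$$N=\begin{pmatrix}p&0\\0&0\end{pmatrix},\qquad C=\sqrt q\begin{pmatrix}0&1\\1&0\end{pmatrix},\qquad T=\gamma\sqrt q\begin{pmatrix}0&(1-\gamma p)^{-1}\\1&0\end{pmatrix}. \tag{12}$$

For $q=q_*$ and $x=(1,1)/\sqrt2$,

$$\langle x,Tx\rangle=\frac{\gamma\sqrt{q_*}}2\Big(1+\frac1{1-\gamma p_*}\Big).$$

This is strictly increasing in $\gamma$, and it equals $1$ at $\gamma_*$ by (7). For $\gamma\ge1/2$, the choice $q=(1-\gamma)/\gamma$ gives $T_{12}=\tau_\gamma$. ∎

### Proof of Proposition 3

Let $P=(1-\gamma)(I-\gamma A)^{-1}$ and $\tilde P=(1-\gamma)(I-\gamma N)^{-1}=(I-T)P$. For APPNP, $\Phi=P_L\,\partial_\theta g_\theta$ and $\Psi=\tilde P_L\,\partial_\theta g_\theta$, with the matrices acting on each channel. Here $P_1=\tilde P_1=\gamma A+(1-\gamma)I$ and

$$P_\ell=\gamma AP_{\ell-1}+(1-\gamma)I,\qquad\tilde P_\ell=\gamma N\tilde P_{\ell-1}+(1-\gamma)I .$$

Subtracting the fixed points gives

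$$P_L-P=\gamma^LA^L(I-P),\qquad\tilde P_L-\tilde P=\gamma^LN^{L-1}(A-N\tilde P).$$

We have $\|A\|,\|N\|\le1$, $0\preceq P,\tilde P\preceq I$ and $\|P^{-1}\|\le(1+\gamma)/(1-\gamma)$. So $\|Pu\|=1$ implies $\|P_Lu-Pu\|\le\delta_L$ and $\|\tilde P_Lu-\tilde Pu\|\le2\delta_L$. By Theorem 2,

$$\langle P_Lu,\tilde P_Lu\rangle\ge\kappa_\gamma-\delta_L(1+\tau_\gamma)-2\delta_L-2\delta_L^2>0,\qquad\|P_Lu-\tilde P_Lu\|\le\tau_\gamma+3\delta_L .$$

Since $0<1-\delta_L\le\|P_Lu\|\le1+\delta_L$, alignment follows. For $\gamma=0.9$ and $L\ge80$, the condition holds because $\kappa_\gamma>0.022$, $\tau_\gamma=1.5$ and $\delta_L<0.0042$. ∎

### Proof of Theorem 4

Let $u=\Phi a$ and $x_v=\|u_v\|$. By (4) and Theorem 2,

$$\langle u,Su\rangle\le\langle x,Tx\rangle\le\frac\gamma{\gamma_*}\|u\|^2,\qquad\|Su\|\le\|Tx\|\le\tau_\gamma\|u\|.$$

By (3), this is the claimed alignment. The rest follows from Lemma 1 and Proposition 3. ∎

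### Proof of Theorem 5

**The graph.** Let $m$ be large and $k=\lfloor2mq_*/p_*\rfloor$, so that $3k<m$ by (8). Take a clique $W=W_1\cup W_2$ with $|W_i|=m$, and an independent set $U=U_1\cup U_2$ with $|U_i|=k$. Join $U_i$ completely to $W_i$.

For $n$ much larger than $m$, add cliques $Z_1$ and $Z_2$ of sizes $n-2m$ and $n-2k$. Add one bridge from $Z_1$ to $W$ and one from $Z_2$ to $U$. The batches are $Z_1\cup W$ and $Z_2\cup U$. They have equal size and cut $2km$ edges, which is at most an $\varepsilon$-fraction for large $n$.

**The bisection is uniquely optimal.** For large $n$, a bisection that cuts at most $2km$ edges keeps $Z_1$ and $Z_2$ intact and on opposite sides. The side of $Z_2$ then contains exactly $2k$ nodes of $W\cup U$. Suppose $j$ of them lie in $W$. Summing their degrees within $W\cup U$ and subtracting twice the number of edges among them, we find that the cut has size at least

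$$j(2m-1+k)+(2k-j)m-j(j-1)-2j(2k-j)=2km+j(m-3k+j).$$

This forces $j=0$.

**Divergence.** Add a unit loop at every node, and ignore the two bridges at first. The normalized indicators of $W$ and $U$ span a subspace invariant under $N$ and $C$. On this subspace,

$$N=\operatorname{diag}\Big(\frac{2m}{2m+k},\frac1{m+1}\Big),\qquad C=\sqrt{\frac{k}{2m+k}\cdot\frac m{m+1}}\begin{pmatrix}0&1\\1&0\end{pmatrix}.$$

As $m\to\infty$, these converge to (12) with $q=q_*$. All degrees are at least $m$, so the bridges change $N$ and $C$ by $O(1/m)$ in norm, uniformly in $n$. For large $m$ there is therefore a unit vector $x$ with $\langle x,Tx\rangle>1$.

With $P$ as in the proof of Proposition 3, choose features $X=P^{-1}x$, the encoder $g_\theta=X\theta$, and labels $y=x$. Then $\mathcal L=\frac12(\theta-1)^2$ and $\langle\Phi,\Psi\rangle=1-\langle x,Tx\rangle<0$, so Lemma 1(c) applies. For APPNP take $y=P_LX$. Then $\langle P_LX,\tilde P_LX\rangle$ converges to the same negative number as $L\to\infty$.

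For the linear GCN, $\Phi=A^LX$ and $\Psi=N^{L-1}AX$. In (12), $A=N+C$ is invertible, so we may choose $AX=(1,-t)^\top$. For large $t$,

$$\langle\Phi,\Psi\rangle=p_*^{L-1}\big((A^{L-1})_{11}-t\,(A^{L-1})_{12}\big)<0 .$$

This inequality passes to the graphs above by the same approximation. Take $y=\Phi$. If the staleness of layer $\ell$ is measured with an extra factor $2^{-\ell}$, then (5) holds with $1/2$ in place of $\gamma$. The proof of Lemma 1(c) then applies unchanged. ∎

### Proof of Theorem 6

Use the coordinates from the proof of Theorem 2, in which $\|x\|_\omega^2=\langle\omega,x^2\rangle$. The hypothesis says $q\le\omega\le D\mathbf 1$. Since $D^{-1}$ is entrywise nonnegative, $T\mathbf 1=\gamma D^{-1}q\le\gamma\mathbf 1$. By Cauchy–Schwarz, $(Tx)^2\le\gamma\,Tx^2$. Hence

$$\|Tx\|_\omega^2\le\gamma\langle D\mathbf 1,Tx^2\rangle=\gamma^2\langle\mathbf 1,Cx^2\rangle=\gamma^2\langle q,x^2\rangle\le\gamma^2\|x\|_\omega^2 .$$

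By (4), $\|Su\|_\omega\le\gamma\|u\|_\omega$ for all $u$. With (3), this gives $(1-\gamma,\gamma)$-alignment.

For the second claim, return to the original coordinates. Let $x$ equal $1$ at $v$, $t$ at $u$, and $0$ elsewhere. Since $T_{vv}=0$ and $T_{vu}\ge\gamma A_{vu}>0$,

$$\langle x,(I-T)x\rangle_\omega=\omega_v(1-tT_{vu})<0$$

for large $t$. Take $X=P^{-1}x$ and $y=x$, and apply Lemma 1(c). ∎

### Proof of Proposition 7

Alignment is invariant under invertible linear changes of the direction $a$, so we may assume $\Phi^\top\Phi=I$. Then $\|\Psi\|\le1+\tau$. Let $K=\Psi^\top\Phi$ and $K_\omega=\sum_v\omega_v\Psi_v^\top\Phi_v$. By independence,

$$\mathbb E\,\|K_\omega/\pi-K\|_F^2\le\frac1\pi\sum_v\|\Psi_v\|_F^2\|\Phi_v\|^2\le\frac{\nu(1+\tau)^2\dim\theta}{\pi}.$$

By Markov's inequality, $\|K_\omega/\pi-K\|<\kappa$ with the stated probability. In that event, $\langle\Phi a,\Psi a\rangle_\omega=\langle a,K_\omega a\rangle>0$ for all $a\ne0$, and in particular $\|\Phi a\|_\omega>0$. Compactness of the unit sphere gives both alignment constants. ∎
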